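\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\err}{\mathrm{err}^*_{te}}
\newcommand{\spn}{\operatorname{span}}

\title{Two Points on a Line: A Short Proof of the\\ Freeze then Train Bound}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Retraining the last layer of a network can undo a spurious correlation, provided that the earlier layers have kept the core features. Ye, Zou and Zhang (2023) proved that, in a two-layer linear network, their algorithm Freeze then Train (FTT) keeps them: the retrained error converges to the optimum at rate $\mathcal O(1/t)$. Their proof classifies the eigenvectors of the data covariance and locates the roots of a secular equation. In this paper, we replace that analysis with one linear identity. The identity places a predictor found by PCA on the line that joins the training optimum to the test optimum, so that retraining only has to extrapolate along this line. The proof is self-contained and gives the whole theorem, under slightly weaker assumptions. We also give short proofs of the accompanying upper and lower bounds for empirical risk minimization.
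\end{abstract}

\section{Introduction}

A model trained by empirical risk minimization (ERM) uses whatever predicts the training labels, including features whose link to the label disappears after deployment. \citet{kirichenko} observed that refitting the last layer on data from the new environment often repairs such a model.

\citet{ye} explained the reach of this repair in a linear model. They showed that ERM features are adequate when the core noise is small relative to the spurious noise, and can be poor otherwise. They then introduced FTT, which fixes some features by principal component analysis (PCA) and learns the others from labels. Their main guarantee, the FTT Bound (their Theorem~3), says that retraining on these features is asymptotically optimal for all noise levels outside one exceptional relation. The hard step is their Lemma~6, which finds a useful vector among the PCA features by working through the whole spectrum of the training covariance. \emph{Can this vector be written down directly?}

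We show that it can. Let $\beta$ and $\gamma$ be the core and spurious directions, and consider the line of predictors $q_\theta=(\theta\beta;(1-\theta)\gamma)$. Their residuals are pure noise, which immediately gives
\[
(H-s\theta I)(q_0-q_1)=s\,q_\theta ,
\]
where $H$ is the training covariance and $s$ is the sum of the two noise variances. The line lies in a subspace from which PCA discards at most one eigenvector. If $s\theta$ is its eigenvalue, the left side has no component along that eigenvector, so PCA keeps $q_\theta$. Supervised training supplies a second point of the line. Two points determine the line, and the line contains the test optimum $q_1$.

\textbf{Related Works on last layer retraining.}
The closest work is \citet{ye}, and we know of no other proof of their theorems. The model, the theorems and the plan of combining a PCA vector with the training optimum are theirs; Section~\ref{sec:discussion} says exactly what we keep. Their data model extends an example of \citet{arjovsky}. For the benefit of combining supervised and self-supervised representations in a different model, see \citet{ji}.

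\textbf{Related Works on linear networks.}
Gradient flow conserves the imbalance between layers \citep{arora,du}. Together with a lower bound on the product of the layers, this gives exponential convergence \citep{min}. Our Lemma~\ref{lem:flow} is this known argument, in essentially the form used for Lemma~7 in the arXiv version of \citet{ye}. We include its proof and claim no novelty for it.

\section{Preliminary}

\textbf{Notation.}
Inputs are row vectors and predictors are column vectors. We write $(u_1;u_2)$ for two stacked columns, $\spn(W)$ for a column space and $W^\dagger$ for the Moore--Penrose inverse. The norm $\|\cdot\|$ is the Euclidean or operator norm, and $\|u\|_A^2=u^\top Au$.

\textbf{Tools.}
Besides the spectral theorem, we use one textbook fact, Cauchy interlacing \citep[Section~4.3]{horn}: the $k$-th largest eigenvalue of a symmetric matrix is at least the $k$-th largest eigenvalue of any principal submatrix of order at least $k$.

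\section{Theory: A Line of Mixed Predictors}

This section recalls the model of \citet{ye}, states the identity, and applies it to ERM. Complete proofs are in Appendices~\ref{app:thm} and~\ref{app:lem}.

\subsection{Problem Setup}

\textbf{Data generation mechanism.}
The input is $x=(x_1,x_2)\in\R^{1\times d}$, with $d=d_1+d_2$. For unit vectors $\beta\in\R^{d_1}$ and $\gamma\in\R^{d_2}$,
\[
y=x_1\beta+\epsilon_1,\qquad
x_2=\begin{cases} y\gamma^\top+\epsilon_2&\text{in training,}\\ \epsilon_2&\text{at test time.}\end{cases}
\]
Here $x_1,\epsilon_1,\epsilon_2$ are independent. The core noise $\epsilon_1$ and the spurious noise $\epsilon_2$ are centered, with variance $\eta_1^2$ and covariance $\eta_2^2I$. We take $\eta_2>0$; the boundary case $\eta_2=0$ is covered in Section~\ref{sec:discussion}. Put
\[
s=\eta_1^2+\eta_2^2,\qquad \alpha=\eta_2^2/s,\qquad \rho=\eta_1^2/\eta_2^2=(1-\alpha)/\alpha .
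\]
Let $\Sigma=\E[x_1^\top x_1]$ have eigenvalues $\lambda_1\ge\dots\ge\lambda_{d_1}>0$, and set $\lambda_{d_1+1}=0$. We assume that for some $k$,
\begin{equation}\label{eq:signal}
\lambda_k>\max\{\lambda_{k+1},\eta_2^2\}\qquad\text{and}\qquad\beta\in K,
\end{equation}
where $K$ is spanned by the top $k$ eigenvectors of $\Sigma$. \citet{ye} assume in addition that $\lambda_k>\eta_1^2$ and that the spectrum of $\Sigma$ is simple.

From now on $\E$ refers to the training distribution. The second moments of $x$ in training and at test time are
\[
H=\begin{pmatrix}\Sigma&\Sigma\beta\gamma^\top\\ \gamma\beta^\top\Sigma&\eta_2^2I+(\eta_1^2+\beta^\top\Sigma\beta)\gamma\gamma^\top\end{pmatrix},
\qquad
G=\begin{pmatrix}\Sigma&0\\0&\eta_2^2I\end{pmatrix}.
\]
Both are positive definite; in $H$, the Schur complement of $\Sigma$ is $\eta_2^2I+\eta_1^2\gamma\gamma^\top$.

\textbf{Models.}
The network predicts $xv$, where $v=Wb$, $W\in\R^{d\times m}$ and $b\in\R^m$. Define the mixed predictors
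\[
q_\theta=\big(\theta\beta;\,(1-\theta)\gamma\big),\qquad\theta\in\R .
\]
At test time the residual is $x(v-q_1)-\epsilon_1$, and $\epsilon_1$ is independent of $x$. With the loss $\frac12(xv-y)^2$, the test error after refitting $b$ is therefore
\begin{equation}\label{eq:test}
\ell_{te}(W)=\err+\tfrac12\min_{v\in\spn(W)}\|v-q_1\|_G^2,\qquad \err=\eta_1^2/2 .
\end{equation}

\textbf{Optimization.}
We treat ERM and FTT together. Split $W=(W_{ul},W_{sl})$ into $pm$ frozen and $(1-p)m$ trained columns, and split $b=(b_{ul};b_{sl})$ accordingly. ERM is the case $p=0$. Gradient flow on $\frac12\E(xv-y)^2$ reads
\begin{equation}\label{eq:flow}
\dot W_{sl}=-g\,b_{sl}^\top,\qquad \dot b=-W^\top g,\qquad\text{where } g=Hv-\E[x^\top y].
\end{equation}
The initialization is arbitrary, and we write $\omega=\|W_{sl}(0)\|$. Like \citet{ye}, we assume throughout that
\begin{equation}\label{eq:c0}
\|W_{sl}(t)b_{sl}(t)\|>c_0>0\qquad\text{for all }t\ge0 .
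\end{equation}

\subsection{Theoretical Analysis: One Identity}

A single computation identifies the training optimum and shows how $H$ generates the line.

\begin{lemma}\label{lem:line}
We have $Hq_\alpha=\E[x^\top y]$. Moreover, for every $\theta\in\R$,
\begin{equation}\label{eq:key}
(H-s\theta I)(q_0-q_1)=s\,q_\theta .
\end{equation}
\end{lemma}

Thus $q_\alpha$ is the training optimum. The flow converges to it whatever the frozen columns are.

\begin{lemma}\label{lem:flow}
Let $\kappa>0$ solve $\kappa^2+\omega^2\kappa=c_0^2$, and let $c=\kappa\lambda_{\min}(H)$. Then for all $t\geq0$,
\[
\|v(t)-q_\alpha\|_H\le e^{-ct}\,\|v(0)-q_\alpha\|_H .
\]
\end{lemma}

These lemmas lead quickly to the two ERM bounds of \citet{ye}. Neither bound is needed for the FTT Bound.

\begin{theorem}[Upper Bound]\label{thm:upper}
For ERM, $\ell_{te}(W(t))\le(1+\rho)\,\err+\mathcal O(e^{-ct})$.
\end{theorem}

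This contains their Theorem~1, which assumes $\eta_1<\eta_2$ and has the remainder $\mathcal O(1/t)$.

\begin{theorem}[Lower Bound]\label{thm:lower}
For ERM with $\eta_1>0$, let $W_1(t)$ consist of the first $d_1$ rows of $W(t)$, and suppose that it tends to a matrix $W_1$ of full column rank. With $R=\eta_2^2\|\Sigma^{-1}\|\|W_1^\dagger\|^2$,
\[
\lim_{t\to\infty}\frac{\ell_{te}(W(t))}{\err}\ \ge\ 1+\frac{\rho}{1+(1+\omega^2)R}.
\]
\end{theorem}

For $\omega\le1$ the right side is at least $1+\frac\rho2\min\{1,\frac1{2R}\}$, the bound in their Theorem~2. Their proof also uses $\omega\le1$, as a property of the initialization, and it also uses the convergence that comes from \eqref{eq:c0}.

\section{Method: Extrapolating along the Line}

\subsection{Theoretical Guarantees of FTT}

In FTT, the columns of $W_{ul}$ are orthonormal eigenvectors of $H$ for its $pm$ largest eigenvalues, with ties broken arbitrarily. They contribute a second point of the line, which removes the factor $1+\rho$ from Theorem~\ref{thm:upper}.

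\begin{theorem}[FTT Bound]\label{thm:ftt}
Suppose that $p\ge k/m$ and
\begin{equation}\label{eq:generic}
\eta_1^2\neq\eta_2^2\,\beta^\top(\Sigma-\eta_2^2I)^{-1}\Sigma\beta .
\end{equation}
Then there is a constant $C$ such that, for all $t>0$, the FTT features satisfy
\[
\ell_{te}(W(t))\ \le\ \err+Ce^{-2ct}\ \le\ \err+\frac{C}{2ct}.
\]
\end{theorem}

The inverse in \eqref{eq:generic} is taken on $K$, where it exists by \eqref{eq:signal}. Condition \eqref{eq:generic} is the one imposed by \citet{ye}, so Theorem~\ref{thm:ftt} contains their Theorem~3.

\subsection{Discussions on the Proof}\label{sec:discussion}

\textbf{An example.}
Take $d_1=d_2=1$, $\beta=\gamma=1$, $\Sigma=2$ and $s=3$. Then $H=\left(\begin{smallmatrix}2&2\\2&5\end{smallmatrix}\right)$ has eigenvalues $6$ and $1$, and $(H-I)(-1;1)=(1;2)=3q_{1/3}$ is its top eigenvector. If the two noises are equal, training finds $q_{1/2}$, and retraining forms $4q_{1/2}-3q_{1/3}=q_1$. If $\eta_2^2=1$, training finds $q_{1/3}$ a second time. This is the case that \eqref{eq:generic} excludes.

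\textbf{What is removed.}
The proof of Lemma~6 in \citet{ye} writes the eigenvector equations of $H$ in the eigenbasis of $\Sigma$ and separates the zero and nonzero coordinates of $\beta$. It derives a secular equation, finds a root between each pair of consecutive poles, and counts the roots. It then obtains a mixed predictor from a dimension argument, and returns to the secular equation to distinguish it from $q_\alpha$. Our proof has no coordinates, case distinction or root counting. Interlacing is used once, identity \eqref{eq:key} gives the predictor explicitly, and one orthogonality relation gives \eqref{eq:generic}.

For ERM, we replace their comparison of training and test losses (their Lemma~2) with a fixed rescaling. We replace their computation of the optimal last layer and the Woodbury identity (their Lemma~4) with the Cauchy--Schwarz inequality.

\textbf{What is kept.}
The formula for $q_\alpha$ is their Lemma~1. We also take from them the convergence argument, the final combination of two predictors, and the use of the conservation law to bound the spurious weights. The subspace $S^\perp$ in Appendix~\ref{app:lem} is the span of their two elementary families of eigenvectors.

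\textbf{Noiseless spurious features.}
Theorem~\ref{thm:ftt} also holds when $\eta_2=0$. In that case \eqref{eq:generic} gives $s>0$, and $\ker H=\{(0;u_2):u_2\perp\gamma\}\subseteq\ker G$. The proof applies verbatim if $\lambda_{\min}(H)$ is read as the least positive eigenvalue.

\section{Conclusions}

The training optimum, the test optimum and a predictor kept by PCA lie on one line. The first is $q_{\eta_2^2/s}$, the second is $q_1$, and the third is $q_{\mu/s}$ for an eigenvalue $\mu$ of $H$. FTT is asymptotically optimal as soon as $\mu\ne\eta_2^2$, and the proof never has to compute $\mu$.

\appendix

\section{Proof of Theorems}\label{app:thm}

The FTT Bound uses only Appendix~\ref{app:ftt} and the three lemmas proved in Appendix~\ref{app:lem}.

\subsection{Proof of Theorem~\ref{thm:upper}}

By Lemma~\ref{lem:flow}, $\spn(W(t))$ contains $v(t)/\alpha=q_1+(0;\rho\gamma)+\mathcal O(e^{-ct})$. Insert this vector in \eqref{eq:test}, and note that $\frac12\|(0;\rho\gamma)\|_G^2=\frac12\eta_2^2\rho^2=\rho\,\err$. \qed

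\subsection{Proof of Theorem~\ref{thm:lower}}

\textbf{Passing to the limit.}
For large $t$ we have $b(t)=W_1(t)^\dagger v_1(t)$, where $v_1$ is the first block of $v$. So $b(t)$ tends to some $b$. By Lemmas~\ref{lem:line} and~\ref{lem:flow}, $\dot W(t)=\mathcal O(e^{-ct})$, so $W(t)$ tends to some $W=(W_1;W_2)$ with $Wb=q_\alpha$. As $W$ has full column rank, $\ell_{te}$ is continuous at $W$. It remains to bound $\ell_{te}(W)$.

\textbf{Bounding the spurious weights.}
Let $a=W_2^\top\gamma$, so that $a^\top b=1-\alpha$. The conservation law \eqref{eq:balance} below gives $aa^\top\preceq W^\top W\preceq bb^\top+\omega^2I$. Evaluating at $a$ gives $\|a\|^4\le1+\omega^2\|a\|^2$, and hence $\|a\|^2\le1+\omega^2$.

\textbf{Bounding the error.}
For any last layer $\hat b$, let $e=(e_1;e_2)=W\hat b-q_1$. Then $e_1=W_1(\hat b-b/\alpha)$, so $\hat b=b/\alpha+W_1^\dagger e_1$ and
\[
\gamma^\top e_2=a^\top\hat b=\rho+a^\top W_1^\dagger e_1 .
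\]
By the Cauchy--Schwarz inequality,
\[
\eta_2^2\rho^2\le\Big(\eta_2\|e_2\|+\|a\|\sqrt R\,\|e_1\|_\Sigma\Big)^2\le\big(1+(1+\omega^2)R\big)\|e\|_G^2 .
\]
Since $\frac12\eta_2^2\rho^2=\rho\,\err$, the theorem follows from \eqref{eq:test}. \qed

\subsection{Proof of Theorem~\ref{thm:ftt}}\label{app:ftt}

The frozen features contain a point of the line other than the training optimum.

\begin{lemma}\label{lem:pca}
Under the hypotheses of Theorem~\ref{thm:ftt}, $q_\theta\in\spn(W_{ul})$ for some $\theta\ne\alpha$.
\end{lemma}

Put $\tau=(1-\theta)/(\alpha-\theta)$, so that $q_1=(1-\tau)q_\theta+\tau q_\alpha$. Then $\spn(W(t))$ contains
\[
(1-\tau)q_\theta+\tau v(t)=q_1+\tau\big(v(t)-q_\alpha\big).
\]
By \eqref{eq:test} and Lemma~\ref{lem:flow},
\[
\ell_{te}(W(t))-\err\ \le\ \frac{\tau^2}2\|v(t)-q_\alpha\|_G^2\ \le\ \frac{\tau^2\,\|G\|\,\|v(0)-q_\alpha\|_H^2}{2\lambda_{\min}(H)}\;e^{-2ct}.
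\]
This is the claimed bound. \qed

\section{Proof of Lemmas}\label{app:lem}

\subsection{Proof of Lemma~\ref{lem:line}}

In training, $x_1\beta=y-\epsilon_1$ and $x_2\gamma=y+\epsilon_2\gamma$. Hence $xq_\theta-y=(1-\theta)\epsilon_2\gamma-\theta\epsilon_1$. Multiply by $x^\top$ and take expectations. Since $\E[x^\top\epsilon_1]=\eta_1^2q_0$ and $\E[x^\top\epsilon_2\gamma]=\eta_2^2q_0$, we get
\[
Hq_\theta-\E[x^\top y]=(\eta_2^2-s\theta)\,q_0 .
\]
The right side vanishes at $\theta=\alpha$. Subtracting the case $\theta=1$ from the case $\theta=0$ gives $H(q_0-q_1)=sq_0$. This implies \eqref{eq:key}, because $q_\theta=q_0-\theta(q_0-q_1)$. \qed

\subsection{Proof of Lemma~\ref{lem:flow}}

By \eqref{eq:flow}, the matrices $W_{sl}^\top W_{sl}$ and $b_{sl}b_{sl}^\top$ have the same derivative, $-b_{sl}g^\top W_{sl}-W_{sl}^\top g\,b_{sl}^\top$. Their difference is therefore constant, and
\begin{equation}\label{eq:balance}
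W_{sl}^\top W_{sl}\preceq b_{sl}b_{sl}^\top+\omega^2I\qquad\text{at all times.}
\end{equation}
Evaluating at $b_{sl}$ and using \eqref{eq:c0} gives $c_0^2\le\|b_{sl}\|^4+\omega^2\|b_{sl}\|^2$, that is, $\|b_{sl}\|^2\ge\kappa$.

Let $\delta=v-q_\alpha$. Lemma~\ref{lem:line} gives $g=H\delta$, and \eqref{eq:flow} gives $\dot v=-(\|b_{sl}\|^2I+WW^\top)g$. Thus
\[
\frac{d}{dt}\|\delta\|_H^2=2g^\top\dot v\le-2\kappa\|H\delta\|^2\le-2c\,\|\delta\|_H^2 ,
\]
so $e^{2ct}\|\delta\|_H^2$ is nonincreasing. \qed

\subsection{Proof of Lemma~\ref{lem:pca}}

\textbf{PCA misses at most one relevant direction.}
The subspace $S=K\times\R\gamma$ has dimension $k+1$ and contains every $q_\theta$. Since $\Sigma\beta\in K$, the matrix $H$ agrees with $G$ on $S^\perp=K^\perp\times\gamma^\perp$. So, by \eqref{eq:signal}, $S^\perp$ is spanned by eigenvectors of $H$ with eigenvalues below $\lambda_k$.

The top $k$ eigenvectors $\xi_1,\dots,\xi_k$ in $W_{ul}$ have eigenvalues at least $\lambda_k$, because $\Sigma$ is a principal submatrix of $H$. They are therefore orthogonal to $S^\perp$, and lie in $S$. Complete them to an orthonormal basis of $S$ by a vector $u$. Being orthogonal to $d-1$ independent eigenvectors, $u$ is an eigenvector too. Write its eigenvalue as $\mu=s\theta$.

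\textbf{PCA keeps $q_\theta$.}
The matrix $H-s\theta I$ annihilates $u$, so it maps $S$ into $\spn(\xi_1,\dots,\xi_k)$. By \eqref{eq:key}, this span contains $q_\theta$. In particular, $q_\theta\in\spn(W_{ul})$ and $q_\theta\perp u$.

\textbf{The two points differ.}
Suppose that $\theta=\alpha$, so that $Hu=\eta_2^2u$. Write $u=(u_1;r\gamma)$ with $u_1\in K$. The first block of this equation is $\Sigma(u_1+r\beta)=\eta_2^2u_1$. Hence $u_1=-r(\Sigma-\eta_2^2I)^{-1}\Sigma\beta$, and $r\ne0$ since $u\neq0$. Now $q_\alpha\perp u$ reads
\[
0=s\,q_\alpha^\top u=\eta_2^2\,\beta^\top u_1+\eta_1^2r=r\Big(\eta_1^2-\eta_2^2\,\beta^\top(\Sigma-\eta_2^2I)^{-1}\Sigma\beta\Big),
\]
which contradicts \eqref{eq:generic}. \qed

\end{document}
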